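# When Does a Network Remember an Early Campaign? A Threshold for Rebel Populations and the Hardness of Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

Saxena, Kumar, Gupta, Sahasrabudhe and Moharir asked when a campaign with a deadline should spend its budget on a population of strong-willed, conformist and rebel individuals. For a fully connected population, they concluded that early spending can pay only when conformists dominate. We study their two models on arbitrary networks, without a mean-field approximation, and find that over long horizons these roles can be reversed.

Let $p,q$ be the flip probabilities of the two opinions, bounded away from zero, and let $\mu$ be the probability of conforming rather than rebelling. Conformists who are sometimes strong-willed forget influence exponentially fast on every large network. So do conformist/rebel populations with $|p-q|/(p+q)<\mu<1$. In these cases a nearly optimal strategy can be found in randomized polynomial time.

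In contrast, if $p\ne q$ and $\mu\le c|p-q|$, there are bounded-degree directed networks on which a short initial campaign decides almost everyone's opinion for an exponentially long time. The threshold for memory therefore has order $|p-q|$. Suppose in addition that influence is imperfect, but at least as favorable as strong-willed behavior. Then it is NP-hard to tell whether some strategy converts almost everyone or no strategy does noticeably better than influencing at the end.

## 1 Introduction

A campaign that advertises to a whole population has one main decision to make: when to advertise. Late advertising leaves people little time to change their minds. Early advertising is useful only if the interactions between people preserve its effect until the deadline.

Saxena et al. [1] study this trade-off in a generalized voter model. Strong-willed individuals ignore their peers, conformists tend to copy them, and rebels tend to oppose them. Using an O.D.E. approximation on the complete graph, they conclude that early influence can be best among conformists, whereas rebels should be influenced late. They leave general networks as future work.

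This work treats general networks and the exact stochastic dynamics. We ask whether early influence can survive a long horizon, and whether a good strategy can be computed. The answers are as follows.

- Conformists who are sometimes strong-willed forget on every network. A conformist/rebel population in which both behaviors occur also forgets if the two opinions are equally sticky, if the network is undirected with bounded average degree, or if conformity is frequent compared with the difference in stickiness. In all these cases, timing admits an additive approximation scheme on large networks.
- If conformity is below a constant multiple of the difference in stickiness, some bounded-degree directed networks remember a campaign for an exponentially long time. This locates the threshold up to a constant factor.
- In that regime, for imperfect but favorable influence, influencing at the end can be far from optimal. Yet its worst-case guarantee over long horizons is essentially the best that an efficient algorithm can offer, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

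The last two results hold although all individuals obey the same rule, the rule is affine in the neighbors' opinions, the edges are unweighted, and the campaign cannot target anybody.

### 1.1 Related Work

The closest works are [1], its precursor [2], and its sequel [3]. The sequel considers conformists on several graph families, through O.D.E. approximations and simulations. The effect of the horizon is studied in [4] for linear dynamics with several advertising channels, and in [5] for targeted control of voter dynamics.

Hardness results for influence usually concern whom to seed [6, 7]. For rebels, [8] proves hardness of choosing the order in which consumers decide. In our problem, the only choice is whether to advertise in each slot.

The unbiased noisy voter model mixes rapidly on every graph [9, 10], and the unbiased anti-voter model is studied in [11]. In these models expected opinions obey linear equations, which fails when $p\neq q$.

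Our forgetting results use two standard tools, a Dobrushin-type estimate and the branching–coalescing dual [12]. Our memory construction uses the degree-weighted conservation law of the voter model [13]. It also uses von Neumann's idea of carrying a signal on a bundle of unreliable components and restoring it by iterating a gate [14]. The main new step is to build such a gate from rebels alone, operating in time $O(1/|p-q|)$. This time scale is what makes the two bounds on the threshold match.

### 1.2 Organization

Section 2 defines the models and Section 3 collects the tools. Section 4 states and discusses the results, which are proved in Section 5. Section 6 concludes. The appendix contains a concentration estimate.

## 2 Setting

A *network* is a simple directed graph without loops on $M\ge2$ individuals. Individual $v$ *follows* a nonempty set $\mathcal N(v)$ of size $d_v$. The network is *undirected* if following is mutual. It has *degree at most* $\Delta$ if all in-degrees and out-degrees are at most $\Delta$.

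Let $x_v=1$ if $v$ says Yes and $x_v=0$ if $v$ says No. Let $y_v$ be the fraction of Yes in $\mathcal N(v)$, and let $Y=\sum_vx_v$. In each slot, one uniformly chosen individual may change opinion. We specify her behavior by its *drift* $g_v$, the expected change of $x_v$ when $v$ is chosen:

- Type $S$ (strong-willed): $g^S_v=q(1-x_v)-px_v$.
- Type $C$ (conformist): $g^C_v=q(1-x_v)y_v-px_v(1-y_v)$.
- Type $R$ (rebel): $g^R_v=q(1-x_v)(1-y_v)-px_vy_v$.

Note that $g^S=g^C+g^R$. In slots without influence, the two models of [1] have the following drifts.

- **Model I (Hybrid $S/C$):** $\lambda g^S+(1-\lambda)g^C$.
- **Model II (Hybrid $C/R$):** $\mu g^C+(1-\mu)g^R$.

In an influenced slot the drift is $\tilde q(1-x_v)-\tilde px_v$. As in [1], we assume $0\le\tilde p<\tilde q\le1$. We also assume $p,q\in[\theta,1]$, where $1/\theta$ is a fixed positive integer. We write
$$\kappa=|p-q|,\qquad \rho=\tilde p+\tilde q,\qquad y^*=\tilde q/\rho,\qquad \pi(y)=py+q(1-y),$$
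and $p_-=\min(p,q)$, $p_+=\max(p,q)$.

A *schedule* is a word $\sigma\in\{0,1\}^T$ marking the influenced slots. Its *value* is $J(\sigma)=E[Y(T)]/M$. It is a *strategy* if it uses at most $bT$ slots, and $J^*$ is the largest value of a strategy. The strategies $\mathcal S_F$ and $\mathcal S_L$ use the first and the last $\lfloor bT\rfloor$ slots. A *round* is $M$ slots.

Each influenced slot multiplies $E[Y]/M-y^*$ by $1-\rho/M$. Hence, on every network,
$$|J(\mathcal S_L)-y^*|\le e^{-\rho\lfloor bT\rfloor/M}.\tag{1}$$

## 3 Preliminaries

For a function $F$ of the opinions, put
$$\partial_vF=F|_{x_v=1}-F|_{x_v=0},\qquad \|F\|_v=\max|\partial_vF|,\qquad \|F\|=\sum_v\|F\|_v.$$
Then $\max F-\min F\le\|F\|$. A slot with drifts $g_v$ has transition operator
$$PF=F+\frac1M\sum_vg_v\partial_vF.$$
We write $P_0$ for an uninfluenced slot and $P_1$ for an influenced one.

**Lemma 1.** *For every individual $u$ and state $x$,*
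$$|\partial_uPF(x)|\le\Big(1-\frac{1-|1+\partial_ug_u(x)|}{M}\Big)\|F\|_u+\frac1M\sum_{v\ne u}|\partial_ug_v(x)|\,\|F\|_v .$$
*In particular, $\|P_iF\|\le(1+1/M)\|F\|$ for $i=0,1$.*

*Proof.* The function $PF$ is the average over $v$ of $F+g_v\partial_vF$. Applying $\partial_u$ to the term $v=u$ gives $(1+\partial_ug_u)\partial_uF$. For $v\ne u$ it gives
$$\big[\partial_uF+g_v|_{x_u=0}\,\partial_v\partial_uF\big]+\partial_ug_v\cdot(\partial_vF)|_{x_u=1}.$$
The bracket is a convex combination of values of $\partial_uF$. For the last claim, use $|1+\partial_ug_u|\le1$ and $|\partial_ug_v|\le \mathbf 1\{u\in\mathcal N(v)\}/d_v$. ∎

We also use two published results.

**Expanders** [15, Theorem 1.3]. For each $d\ge3$ and all large even $m$, one can construct in polynomial time a $d$-regular graph on $m$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt d$. By Cauchy–Schwarz, every $o\in[0,1]^m$ with mean $\bar o$ then satisfies
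$$\frac1m\sum_j\Big|\frac1d\sum_{j'\sim j}o_{j'}-\bar o\Big|\le\frac3{\sqrt d}.\tag{2}$$

**Gap satisfiability** [16]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

## 4 Main Results and Discussion

### 4.1 Populations That Forget

**Theorem 1.** *Consider any of the following cases.*

*(a) Model I with $\lambda>0$, or Model II with $1/2\le\mu<1$, on any network.*

*(b) Model II with $0<\mu<1/2$ and $\mu(p+q)>(1-2\mu)\kappa$, on any network.*

*(c) Model II with $0<\mu<1/2$, on an undirected network of average degree at most $\bar d$.*

*Then the following hold, with constants depending only on the model parameters and, in case (c), on $\bar d$.*

*(i) If two schedules agree in the last $s$ rounds, their values differ by at most $C(e^{-cs}+e^{-cM})$.*

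*(ii) For each $\varepsilon>0$ and all $M\ge M_0(\varepsilon)$, a randomized algorithm finds a strategy of value at least $J^*-\varepsilon$, with probability at least $2/3$, in time polynomial in $M$ and $T$.*

In these cases, for fixed $b<1$ and $T=\omega(M)$, the strategy $\mathcal S_F$ is asymptotically no better than doing nothing.

### 4.2 Populations That Remember

**Theorem 2.** *For every $\varepsilon\in(0,1/20]$ there is $c_0=c_0(\theta,\tilde p,\tilde q,\varepsilon)>0$ with the following property. For all $p\ne q$ there are $\Delta,C,c>0$ and two sequences of networks of degree at most $\Delta$, with $M\to\infty$ and prescribed initial opinions. On them, Model II satisfies the following for all $0\le\mu\le c_0\kappa$ and $CM\le T\le e^{cM}$.*

*(i) On the first sequence, doing nothing has value at most $\varepsilon$. Whenever $\varepsilon M\le\lfloor bT\rfloor\le T-CM$,*
$$J(\mathcal S_F)\ge1-\varepsilon,\qquad J(\mathcal S_L)\le\min\{y^*,\ \varepsilon+bT/M\}.$$

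*(ii) On the second sequence, influencing only the first $\lceil\varepsilon M\rceil$ slots has value at least $1-\varepsilon$. If $y^*\ge q/(p+q)$, every schedule that is idle in the first $CM$ slots has value at most $y^*+\varepsilon$, however many slots it uses.*

Part (i) shows that the advice to influence rebels late does not extend to all networks. By part (ii), if $y^*<1$ and $\varepsilon$ is small, even unlimited later spending may not make up for a missed start. The condition $y^*\ge q/(p+q)$ says that influence favors Yes at least as much as strong-willed behavior does. It follows from the assumption $\tilde p<p$, $\tilde q>q$ made in [3].

For $p\neq q$, let $\mu_c$ be the supremum of those $\mu<1$ for which no bound as in Theorem 1(i) holds over all networks. Theorems 1 and 2(i) give
$$c_0|p-q|\ \le\ \mu_c\ \le\ \frac{|p-q|}{p+q},$$
where $c_0$ does not depend on $p,q\in[\theta,1]$.

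### 4.3 The Complexity of Timing

**Theorem 3.** *Suppose $q/(p+q)\le y^*<1$, and let $0<\varepsilon<(1-y^*)/2$. There is $c_0=c_0(\theta,\tilde p,\tilde q,\varepsilon)>0$ such that the following holds in Model II for any fixed $p\ne q$, $0\le\mu\le c_0\kappa$ and $b\in(0,1)$. Given a network, its initial opinions, and $T$ in unary, it is NP-hard to distinguish*
$$J^*\ge1-\varepsilon\qquad\text{from}\qquad J^*\le y^*+\varepsilon .$$
*This remains true for bounded-degree instances on which $J(\mathcal S_L)\ge y^*-\varepsilon$.*

By (1), $\mathcal S_L$ has approximation ratio at least $y^*-o(1)$ on every network when $T=\omega(M)$. Our hard instances have $T=\omega(M)$, and values can be estimated by simulation. So, under the assumptions of Theorem 3, no efficient algorithm achieves a constant ratio above $(y^*+\varepsilon)/(1-\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.4 The Mechanism

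Theorems 2 and 3 hold because a network of rebels can be made to follow prescribed nonlinear dynamics.

Fix a finite family $\mathfrak F$ of continuous functions $[0,1]^r\to[0,1]$. A *system* has variables $X_1,\dots,X_n$ and an initial point $X(0)\in\{0,1\}^n$. Variable $i$ has a *target* $f_i(X)$, which is a member of $\mathfrak F$ applied to $r$ of the variables, with repetitions allowed. Each variable appears in at most $r$ targets.

Given a schedule $\sigma$ and a time scale $\Lambda$, a *$\delta$-orbit* is a sequence starting at $X(0)$ and satisfying
$$X_i(t+1)=X_i(t)+\frac{\phi_i(t)-X_i(t)}{\Lambda M}+\frac{\sigma_t\rho}{M}\Big(\frac12-X_i(t)\Big),\tag{3}$$
where $\phi_i(t)\in[0,1]$ and $|\phi_i(t)-f_i(X(t))|\le\delta$. Thus each variable relaxes toward its target, while influence pulls it toward $1/2$. We write $\bar X$ for the mean of the variables and call $\Lambda M$ slots a *unit*.

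**Proposition 1.** *For every $\mathfrak F$ and $\delta>0$ there is $c_0=c_0(\theta,\rho,\mathfrak F,\delta)>0$ as follows. For all $p\ne q$ there are an integer $\Lambda\ge1/\rho$ and constants $\Delta,C,c>0$. For any system and any even $m\ge C$, one can construct in time polynomial in $n,m$ a network of degree at most $\Delta$ and size $nm\le M\le Cnm$, together with initial opinions.*

*In Model II with $\mu\le c_0\kappa$ and $nT^2\le e^{cm}$, every schedule $\sigma$ satisfies the following.*

*(i) If $\sigma$ ends with an idle unit, then $\inf\bar X(T)-\delta\le J(\sigma)\le\sup\bar X(T)+\delta$, where $X$ ranges over the $\delta$-orbits of $\sigma$.*

*(ii) If $y^*\ge q/(p+q)$, $\varepsilon'\ge0$, and every $\delta$-orbit of $\sigma$ has $\bar X(t)\le1/2+\varepsilon'$ for all $t$, then $J(\sigma)\le y^*+\varepsilon'+\delta$.*

## 5 Proofs

### 5.1 Proof of Theorem 1(i)

It suffices to bound the dependence of $E[Y(T)]/M$ on the state at slot $T-sM$.

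**Case (a).** The drift is $\alpha g^S+\beta g^C$ with $\alpha>0$, $\beta\ge0$ and $\alpha+\beta\le1$. We will not use $\tilde p<\tilde q$, so we may exchange the opinions and assume $q\ge p$.

Put $n_A=\prod_{v\in A}(1-x_v)$, and put $n_\dagger=0$ for a killed state $\dagger$. Expanding the drift gives $P_0n_A=E\,n_{A'}$. Here $A'=A$ unless one of the following moves occurs, for some $v\in A$ and a uniform $w\in\mathcal N(v)$:

- $v$ is removed, with probability $\alpha p/M$;
- $v$ is replaced by $w$, with probability $\beta p/M$;
- $w$ is added, with probability $\beta(q-p)/M$;
- the set is killed, with probability $\alpha q/M$.

For $P_1$, the moves are removal with probability $\tilde p/M$ and killing with probability $\tilde q/M$. These probabilities sum to at most one when $|A|\le M/2$.

Run this chain backward through the last $sM$ slots, starting from a singleton, and stop it if $|A|>M/2$. The dependence to be bounded is at most the probability that the chain is stopped or ends outside $\{\emptyset,\dagger\}$.

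In every slot, an addition is at most $1/\alpha$ times as likely as a killing. So the chain is stopped with probability at most $(1+\alpha)^{-\lfloor M/2\rfloor}$.

Let $\Psi(A)=1+\alpha q|A|/2$, except that $\Psi=0$ on empty, killed and stopped states. The expected change of $\Psi$ is at most $-\alpha q|A|/(2M)$ in an uninfluenced slot, and at most $-\rho\alpha q|A|/(2M)$ in an influenced one. Since $\Psi\le2|A|$, the chain is still running after $sM$ slots with probability at most $2e^{-s\alpha q\min(1,\rho)/4}$.

**Cases (b) and (c).** The drift is $\mu g^S+\beta g^R$ with $\beta=1-2\mu$. Thus
$$-\partial_ug_u=\mu(p+q)+\beta\pi(y_u)\in[0,1],\qquad |\partial_ug_v|=\beta\pi(x_v)/d_v\quad(u\in\mathcal N(v)).$$
In case (b), summing Lemma 1 over $u$ gives the contraction
$$\|P_0F\|\le\Big(1-\frac{\mu(p+q)-\beta\kappa}M\Big)\|F\|.$$

In case (c), suppose that $\|F\|_v\le Ad_v$ for all $v$. Since $d_u\pi(y_u)=\sum_{v\in\mathcal N(u)}\pi(x_v)$, the terms containing $\beta$ cancel in Lemma 1. Therefore
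$$\|P_0F\|_u\le Ad_u\big(1-\mu(p+q)/M\big).$$

In both cases $\|P_1F\|_u\le(1-(1-|1-\rho|)/M)\|F\|_u$, which is a contraction because $0<\rho<2$. Iterating from $F=Y/M$ bounds the final seminorm by $e^{-cs}$ in case (b) and by $\bar de^{-cs}$ in case (c). ∎

### 5.2 Proof of Theorem 1(ii)

By part (i), for suitable $s$ and large $M$, deleting all influence before the last $\min(T,sM)$ slots costs at most $\varepsilon/4$. By Lemma 1, applying the operators of this window to $Y/M$ produces functions of seminorm at most $e^s$. Since $\|(P_0-P_1)F\|_\infty\le\|F\|/M$, dropping one influenced slot in the window costs at most $e^s/M$.

The drifts are affine in $y_v$, so we can write
$$M(P_0-I)=\sum_v\frac1{d_v}\sum_{u\in\mathcal N(v)}G_{vu},\qquad M(P_1-I)=\sum_wG_w.$$
Here $G_{vu}=g_v|_{y_v=x_u}\partial_v$ and $G_w=(\tilde q-\rho x_w)\partial_w$. These operators commute unless $w\in\{u,v\}$. In that case, each of $G_wG_{vu}F$ and $G_{vu}G_wF$ is bounded by $2\|F\|_v$. Hence exchanging two adjacent slots in the window costs at most $8e^s/M^2$.

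Cut the window into at most $k$ blocks of length at most $\lceil sM/k\rceil$. In each block, move the influenced slots to the end, and round their number down to a multiple of $\lceil M/k^2\rceil$. For $M\ge k^2$ the total cost is $O(s^2e^s/k)$, which is at most $\varepsilon/4$ for a suitable constant $k$.

The result is one of at most $(2sk+1)^k$ schedules. Estimate the value of each feasible one to within $\varepsilon/4$ by simulation, and return the best. ∎

### 5.3 Proof of Proposition 1

Put $\nu=\lceil1/\kappa\rceil$, so that $\kappa\nu\le2$. An *epoch* is $\nu$ rounds. Numbers of epochs, denoted $\tau$, and tolerances, denoted $\eta$, will be independent of $p,q\in[\theta,1]$. Sizes and degrees may depend on $p,q$.

#### 5.3.1 Cells and stars

A *cell* is a finite group of individuals, some of whom are *antennas* and some *outputs*. Antennas follow only individuals outside the cell. All other members follow only members of the cell. No antenna is an output.

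The *ideal cell with input $z\in[0,1]$* is the continuous-time chain with generator $L_z=\sum_vg^R_v\partial_v$, where $y_v=z$ for each antenna. Its time is measured in rounds. For $Q_z=I+L_z/M$, with $M$ at least the size of the cell, Lemma 1 gives
$$\|Q_zF\|_u\le\Big(1-\frac{p_-}M\Big)\|F\|_u+\frac{p_+}M\sum_{v:\,u\in\mathcal N(v)}\frac{\|F\|_v}{d_v}.\tag{4}$$
Let $\|F\|_{\rm ant}$ be the sum of $\|F\|_v$ over the antennas. Summing (4) gives
$$\|Q_zF\|\le\Big(1+\frac\kappa M\Big)\|F\|-\frac\theta M\|F\|_{\rm ant}.\tag{5}$$

A *star* has an antenna $a$, a hub $h$, and $k\ge2$ leaves. Each leaf follows the hub. The hub follows the leaves and the antenna. With $N=2k+1$, define
$$W=\frac{(k+1)(1-x_h)+\sum_{\text{leaves }\ell}x_\ell}{N},\qquad V=W(1-W),$$
$$D=px_hx_a-q(1-x_h)(1-x_a),\qquad \Phi(z,w)=\omega(z)(1-w-z),$$
where $\omega(z)=pq/\pi(z)\in[\theta,1]$. Note that $\|W\|,\|V\|\le1$ and $\|D\|\le2$. Let $H$ be the flip rate of the hub.

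The next lemma shows that the hub samples its input and then holds the sample for a long time.

**Lemma 2.** *In every state, $|x_h-(1-W)|\le2V$, the fraction of Yes among the leaves is within $4V$ of $W$, and*
$$L_zW=D/N,\qquad L_zV\le1/N-\theta V/4.\tag{6}$$
*From every initial state of the ideal star, at time $s$ and with $C=C(\theta)$,*
$$EH+\big|E[D-\Phi(z,W)]\big|\le C(e^{-\theta s/4}+1/k),\tag{7}$$
$$|Ex_h-z|\le C(e^{-\theta s/N}+1/k).\tag{8}$$

*Proof.* Let $NU$ be the number of leaves agreeing with the hub. Then $U=\min(W,1-W)=|x_h-(1-W)|$, so $V\le U\le2V$. The fraction of Yes among the leaves differs from $W$ by $U(k+1)/k\le4V$. Also $\theta V\le H\le4V+1/k$.

The expression $q(1-x_u)(1-x_v)-px_ux_v$ is symmetric in $u,v$. So all hub–leaf terms cancel in $L_zW$, leaving $D/N$. A flip of the hub changes $W$ by at least $1/2$, and therefore
$$L_zV\le(1-2W)L_zW-H/4.$$
This proves (6). It follows that $EV$ and $EH$ are at most $C(e^{-\theta s/4}+1/k)$.

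Put $\xi(z)=q(1-z)/\pi(z)$. For $F=\mathbf 1\{x_h=i\}(x_a-\xi(z))$, where $i\in\{0,1\}$, we have $|L_zF+\pi(z)F|\le H$. Since $\pi(z)\ge\theta$, integration gives $|EF|\le C(e^{-\theta s/4}+1/k)$. Now (7) follows from the identity
$$D=\omega(z)(x_h-z)+\pi(x_h)(x_a-\xi(z)).$$

Finally, by (6) and (7),
$$N\frac{d}{ds}EW=\omega(z)(1-z-EW)+O(e^{-\theta s/4}+1/k).$$
Integrating, and using the bound on $EV$, gives (8). ∎

#### 5.3.2 A nonlinear gate

**Lemma 3.** *For every $\delta>0$ there is $\tau=\tau(\theta,\delta)$ such that, whenever $q>p$, there are two cells, a gate and a source, each with one output $o$. From every initial state and for every input $z$, after $\tau$ epochs the ideal gate has $|Ex_o-(1-z)^2|\le\delta$, and the ideal source has $Ex_o\le\delta$.*

*Proof.* A *pair* consists of individuals $u,v$, where $v$ follows only $u$. Suppose that $u$ sees a constant fraction $z\in(0,1)$. The balance equations show that the stationary weights of $(x_u,x_v)=(1,1),(0,1),(0,0),(1,0)$ are proportional to
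$$\frac1p,\qquad\frac{1+z}{q(1-z)},\qquad\frac1q,\qquad\frac{2-z}{pz}.$$
So the stationary mean $\varphi(z)$ of $x_v$ satisfies
$$\frac{\varphi(z)}{1-\varphi(z)}=\frac z{1-z}\cdot\frac{\pi(z)+p}{\pi(z)+q}\le\frac z{1-z}\Big(1-\frac\kappa2\Big).$$
The stationary law is also unique at the endpoints, where $\varphi(0)=0$ and $\varphi(1)=1$. Assume $\delta<1$, and put $\delta_1=\delta/5$ and $L=\lceil(2/\kappa)\log(1/\delta_1)\rceil$. Then the $L$th iterate satisfies $\varphi^L(1/2)\le\delta_1$.

Take two *heads* $h_1,h_2$ and two *relays*, where relay $i$ follows only $h_i$. Above them, build a tree of pairs with $L$ levels. At level 1, each $u$ follows both relays. At level $j+1$, each $u$ follows the members $v$ of $B$ pairs of level $j$, whose subtrees are disjoint. The output is the member $v$ of the top pair.

First freeze the heads. Give the relays height $0$, and give the members of a level-$j$ pair heights $2j-1$ and $2j$. Inequality (4) still applies to the unfrozen members. It shows that each step multiplies
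$$\sum_u(2/\theta)^{\mathrm{height}(u)}\|F\|_u$$
by at most $1-\theta/(2M)$. Letting $M\to\infty$, we find that the stationary law is unique, and that $Ex_o(s)$ is within $(2/\theta)^{2L}e^{-\theta s/2}$ of its stationary value. This is at most $\delta_1$ after $\tau_0$ epochs, where $\tau_0=\tau_0(\theta,\delta)$.

In the stationary law, the relays are constant with mean $z_0=1-(x_{h_1}+x_{h_2})/2$, and disjoint subtrees are independent. We claim that the mean of a level-$j$ member $v$ tends to $\varphi^j(z_0)$ as $B\to\infty$. This is exact at level 1. If it holds at level $j$, the fraction seen at level $j+1$ converges in mean square to $\varphi^j(z_0)$. Every limit of the law of that pair then solves the balance equations for this constant input, which proves the claim.

Since $z_0\in\{0,1/2,1\}$, we may fix $B$ so that $\tau_0$ epochs with frozen heads give
$$\big|Ex_o-(1-x_{h_1})(1-x_{h_2})\big|\le3\delta_1.\tag{9}$$

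For the gate, let the heads be the hubs of two stars with $k=k'\nu$ leaves each. These stars evolve independently of each other and are unaffected by the tree. By (7), a hub flips during the last $\tau_0$ epochs with probability at most
$$2C\tau_0\nu\big(e^{-\theta(\tau-\tau_0)\nu/4}+1/k\big).$$
Choose $k'$ and then $\tau$, independently of $\nu$, so that this is at most $\delta_1$ and the bound (8) at time $(\tau-\tau_0)\nu$ is at most $\delta_1/2$. From that time, couple the tree with its frozen-head version until a hub flips. Then (9) gives $|Ex_o-(1-z)^2|\le5\delta_1$.

For the source, let the heads follow only each other. They reach disagreement at rate at least $2\theta$ and then never change. So (9) gives $Ex_o\le\delta$ for large $\tau$. ∎

#### 5.3.3 From ideal cells to networks

A *pool* consists of $m$ copies of a cell. For a function $F$ of the cell state, $\bar F(t)$ denotes its average over the pool. The *output* of a pool is the fraction of Yes among its outputs. A *signal* $Z$ is a rational convex combination of outputs of pools.

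A pool *listens* to $Z$ when it is wired as follows. For each pool occurring in $Z$, take an expander on $m$ vertices of degree at least $d$. The antennas of copy $j$ follow all outputs of the copies adjacent to $j$ in that pool. Choose the degrees so that each pool's share of an antenna's neighbors equals its weight in $Z$.

By (2), in every configuration the fraction seen by an antenna differs from $Z$ by at most $3/\sqrt d$, on average over the copies. Comparing drifts, we obtain in Model II, for all $F$ and $z$,
$$\big|E[\bar F(t+1)\mid\mathcal F_t]-\overline{Q_zF}(t)\big|\le\frac{(\mu+\sigma_t)\|F\|+(|Z(t)-z|+3/\sqrt d)\|F\|_{\rm ant}}M,\tag{10}$$
where $\mathcal F_t$ is the history up to slot $t$.

A *noise term* is a sum of martingale differences $\bar F_t(t+1)-E[\bar F_t(t+1)\mid\mathcal F_t]$ over boundedly many rounds, where the $F_t$ are deterministic with bounded seminorm. Here "bounded" means independent of $m,n,T$.

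We use boundedly many noise terms for each pool and each pair of slots, and we need each to be smaller than a prescribed positive constant. The *good event* is that all these bounds hold. By the appendix, in a network with $O(n)$ pools it fails with probability at most $CnT^2e^{-c'm}$. From now on, $m$ is large.

Call slot $t$ *$(\tau,\eta)$-calm* if $t\ge\tau\nu M$ and at most $\eta M$ slots are influenced in the preceding $\tau$ epochs.

**Lemma 4.** *Given $A,\tau,\delta$, there is $\eta=\eta(\theta,A,\tau,\delta)>0$, independent of the cell, as follows. Suppose that for all $z,z'\in[0,1]$,*
$$\|F_z\|\le A,\qquad |F_z-F_{z'}|\le A|z-z'|,\qquad |e^{\tau\nu L_z}F_z|\le\delta.$$
*Let $\mu\nu\le\eta$ and $d\ge\eta^{-2}$. On the good event, the following holds for all $t$ and $z$. If $t$ is $(\tau,\eta)$-calm and $|Z-z|\le\eta$ throughout the preceding $\tau$ epochs, then $|\bar F_z(t)|\le2\delta$.*

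*Proof.* Replace $z$ by the nearest point of a fixed $\eta$-grid, at cost $A\eta$. Put $F^{(j)}=Q_z^jF_z$ for $j\le\tau\nu M$. Iterating and summing (5) gives
$$\|F^{(j)}\|\le Ae^{2\tau},\qquad \frac\theta M\sum_{j<\tau\nu M}\|F^{(j)}\|_{\rm ant}\le Ae^{2\tau}.$$
Now telescope $\overline{F^{(j)}}(t-j)$ and apply (10). The terms $j=0$ and $j=\tau\nu M$ differ by at most $Ae^{2\tau}(\tau+1+5/\theta)\eta$, plus a noise term. As $M\to\infty$, $F^{(\tau\nu M)}\to e^{\tau\nu L_z}F_z$. Taking $\eta$ small proves the lemma. ∎

For a cell without antennas, the condition on $Z$ is not needed.

**Lemma 5.** *For every continuous $f:[0,1]^r\to[0,1]$ and $\delta>0$ there are $\tau,\eta$, depending only on $\theta,f,\delta$, as follows. For any $p\ne q$ and any $r$ given pools, one can add boundedly many pools and form a signal $Z$ with the following property.*

*Let $\mu\nu\le\eta$ and $d\ge\eta^{-2}$. On the good event, suppose that $t$ is $(\tau,\eta)$-calm and that the given outputs stay within $\eta$ of the coordinates of $z\in[0,1]^r$ during the $\tau$ epochs ending at $t$. Then $|Z(t)-f(z)|\le\delta$.*

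*Proof.* The estimates above do not depend on what happens in influenced slots. So we may exchange the opinions and assume $q>p$.

Let $\mathcal K$ be the set of continuous $f$ for which the statement holds for every $\delta$. It contains the coordinates, is convex, and is closed under uniform limits. By Lemmas 3 and 4 applied to a pool of sources, it contains $0$.

It is also closed under composition with $\psi(z)=(1-z)^2$. Indeed, Lemmas 3 and 4 give $\tau_1,\eta_1$ for a pool of gates. Let this pool listen to a signal that computes $f$ to accuracy $\eta_1$, with parameters $\tau_2,\eta_2$. Its output computes $\psi\circ f$ with parameters $\tau_1+\tau_2$ and $\min(\eta_1,\eta_2)$. In particular, $\mathcal K$ contains $1$, and hence all constants.

We have
$$\psi(\psi(z))-z=z(1-z)(z-\psi(z)).$$
So the even iterates of $\psi$ tend to $0$ below its fixed point $z^*\in(0,1)$, and to $1$ above it. By monotonicity, the convergence is uniform away from $z^*$.

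Call compact sets $A,B$ *separated* if $\min_Af>\max_Bf$ for some $f\in\mathcal K$. Mixing $f$ with a constant places $z^*$ between these two values. Iterating $\psi$ then gives members of $\mathcal K$ arbitrarily close to $1$ on $A$ and to $0$ on $B$, and also the reverse. Thus separation is symmetric and, by averaging, is preserved by finite unions in either argument. Coordinates separate small closed neighborhoods of distinct points. By compactness, any two disjoint nonempty compact sets are separated.

Given $f$ and an integer $k$, choose for $1\le j\le k$ a function $f_j\in\mathcal K$ within $1/k$ of $1$ on $\{f\ge j/k\}$ and within $1/k$ of $0$ on $\{f\le(j-1)/k\}$. The average of the $f_j$ is within $2/k$ of $f$. Hence $f\in\mathcal K$. ∎

#### 5.3.4 Simulating the system

Choose $\delta_1\le\delta/10$ so that moving each argument by at most $2\delta_1$ changes each member of $\mathfrak F$ by at most $\delta$.

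A *register* is a cell consisting of many disjoint stars, each with $K=K'\nu$ leaves. Its outputs are the hubs. Put $N=2K+1$ and $\Lambda=N/\theta$. On a register, $W,V,D$ denote averages over its stars, and their seminorm bounds are unchanged.

Variable $i$ receives a pool of registers, in which the leaves start at $X_i(0)$ and the hubs at $1-X_i(0)$. All other individuals start at No. Write $w_i,\bar V_i,\bar D_i$ for the pool averages of $W,V,D$. Then $w(0)=X(0)$.

The function $\Phi(z,w)=(p(1-w)+qw)\xi(z)-qw$ decreases strictly in $z$, from $p(1-w)$ to $-qw$. So for $w,f\in[0,1]$ there is a unique $\zeta(w,f)\in[0,1]$ with
$$\Phi(\zeta(w,f),w)=\theta(f-w).$$
It is jointly continuous in $p,q,w,f$.

**Step 1: wiring.** By (7), for large $\tau_1$ and $K'$, Lemma 4 applies to $F_z=D-\Phi(z,W)$ with error $\theta\delta_1/4$. It gives a tolerance $\eta_1$ that does not depend on $K'$ or on the number of stars.

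The output of register pool $j$ approximates $1-w_j$. Use Lemma 5 to build a signal that computes $\zeta(w_i,f_i(w))$ to accuracy $\eta_1$, as a function of the relevant quantities $1-w_j$. Let register pool $i$ listen to this signal.

As $p,q$ range over $[\theta,1]^2$, these functions form a compact family in the supremum norm. Applying Lemma 5 to a finite $\eta_1/2$-net gives parameters $\tau_2,\eta_2$ independent of $p,q$.

**Step 2: calm slots.** Neither $W$ nor $V$ depends on an antenna. So (6) and (10) give, whatever the signals do,
$$|E[\Delta w_i\mid\mathcal F_t]|\le\frac{1/N+\mu+\sigma_t}M,\qquad E[\Delta\bar V_i\mid\mathcal F_t]\le\frac{1/N+\mu+\sigma_t-\theta\bar V_i/4}M,$$
where $\Delta$ denotes the change in slot $t$.

Let $\tau=\tau_1+\tau_2+\tau_3$, and let $t$ be $(\tau,\eta)$-calm. For $t'$ in the last $\tau_1+\tau_2$ epochs, both $|w_i(t')-w_i(t)|$ and $\bar V_i(t')$ are at most
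$$e^{-\theta\tau_3/4}+\tau\nu(1/N+\mu)+\eta+\text{noise}.$$
Choose $\tau_3$ large, then $\eta\le\min(\eta_1,\eta_2)$ small, and then $K'$ large. Take $d\ge\eta^{-2}$. When $\mu\nu\le\eta$, the displayed bound is at most $\min(\eta_2,\delta_1)/4$.

By Lemma 2, the register outputs then stay within $\eta_2$ of $1-w(t)$ throughout these epochs. Lemmas 5 and 4 now give
$$\big|\bar D_i(t)-\theta(f_i(w(t))-w_i(t))\big|\le\theta\delta_1/2,\qquad \bar V_i(t)\le\delta_1/4.\tag{11}$$

**Step 3: arbitrary schedules.** In an influenced slot, direct calculation gives
$$M\,E[\Delta w_i\mid\mathcal F_t]=\rho(1/2-w_i)+\frac{\tilde p-\tilde q}{2N}.$$
Fix $i$. Put $\gamma_t=1/(\Lambda M)+\sigma_t\rho/M$ and
$$\epsilon_t=\Delta w_i-\frac{f_i(w(t))-w_i(t)}{\Lambda M}-\frac{\sigma_t\rho}M\Big(\frac12-w_i(t)\Big).$$
On the good event, (11) bounds $|E[\epsilon_t\mid\mathcal F_t]|$ by $(\delta_1/2+\mu\Lambda)/(\Lambda M)$ in calm uninfluenced slots. In all other slots it is at most $2/(NM)+\mu/M$.

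Consider an interval of $\ell$ slots, of which $I$ are influenced. By double counting, at most $\tau\nu M+\tau\nu I/\eta$ of its slots are not calm. Require the noise over any stretch of at most one unit to be at most $\delta_1/4$. Summing over the interval gives
$$\Big|\sum\epsilon_t\Big|\le\Big(\frac{3\delta_1}4+\mu\Lambda\Big)\frac{\ell}{\Lambda M}+\frac{\delta_1}4+\frac{2\tau\nu}N+\frac{2\tau\nu/\eta+2}{N}\cdot\frac IM.$$
For large $K'$ and $\mu\Lambda\le\delta_1/4$, every interval therefore satisfies
$$\Big|\sum\epsilon_t\Big|\le\delta_1\Big(1+\sum\gamma_t\Big).\tag{12}$$

Fix $K'$ so that also $\Lambda\ge\max(\tau\nu,1/\rho)$ and $K\ge4/\delta_1$. This choice is independent of $p,q$. Since $\nu\le2/\kappa$ and $\Lambda\le6K'/(\theta\kappa)$, both conditions on $\mu$ follow from $\mu\le c_0\kappa$, with $c_0$ as claimed.

Define $X$ by (3) with $\phi_i(t)=f_i(w(t))$. Then
$$w_i(t)-X_i(t)=\sum_{j<t}\Pi_j\epsilon_j,\qquad \Pi_j=\prod_{j<l<t}(1-\gamma_l).$$
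The weights $\Pi_j$ increase to $1$. Summation by parts and (12) give
$$|w_i(t)-X_i(t)|\le\delta_1\Big(1+\sum_{j<t}\gamma_j\Pi_j\Big)\le2\delta_1.\tag{13}$$
So $X$ is a $\delta$-orbit on the good event. For $c=c'/2$, large $m$ and $nT^2\le e^{cm}$, this event has probability at least $1-\delta_1$.

**Step 4: the value.** Give each register enough stars that register leaves form at least a fraction $1-\delta_1$ of the population. The cells are fixed finite objects, there are $O(n)$ pools, and each pool is connected to boundedly many others. This gives the claimed size, degree and running time.

In part (i), slot $T$ is calm. By Lemma 2, (11) and (13), $|Y(T)/M-\bar X(T)|\le4\delta_1$ on the good event. Taking expectations proves (i).

For part (ii), choose a register leaf uniformly. Let $y$ and $h$ be the probabilities that it and its hub say Yes at slot $t$. Let $\pi_{00}$ and $\pi_{11}$ be the probabilities that both say No and that both say Yes. By (13) and the definition of $W$,
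$$\frac{1-h+y}2-\frac1{2N}\le\frac1n\sum_iEw_i\le\frac12+\varepsilon'+3\delta_1.$$
So $h\ge y-2\varepsilon''$, where $\varepsilon''=\varepsilon'+4\delta_1$. Also $\pi_{11}=y+h-1+\pi_{00}$ and $\pi_{00}\le1-y$. In an uninfluenced slot, therefore,
$$M\Delta y\le q\pi_{00}-p\pi_{11}+\mu\le p_+-(p+p_+)y+2p\varepsilon''+\mu\le(p+p_+)(y_1-y),$$
where $y_1=y^*+\varepsilon''+\delta_1$. The last step uses $p_+/(p+p_+)\le y^*$ and $\mu\le\theta\delta_1$.

In an influenced slot, $M\Delta y=\rho(y^*-y)\le\rho(y_1-y)$. Initially $y=\bar X(0)\le y_1$, so $y\le y_1$ at all times. Hence $J(\sigma)\le y_1+\delta_1\le y^*+\varepsilon'+\delta$. ∎

### 5.4 Proof of Theorem 2

Put $\beta=\rho\varepsilon/12$ and $\delta=\beta/2$. Take continuous functions $f,\chi:[0,1]\to[0,1]$ with
$$f=0\text{ on }[0,\delta],\qquad f=1\text{ on }[\beta,1],\qquad \chi=0\text{ on }[0,0.6],\qquad \chi=1\text{ on }[0.7,1].$$
We apply Proposition 1 to two fixed systems, with $m\to\infty$.

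**(i)** Use one variable, with $X_1(0)=0$ and target $f(X_1)$. Until influence begins, $X_1\le\delta$. So doing nothing has value at most $2\delta\le\varepsilon$. The same bound holds for $E[Y]/M$ when $\mathcal S_L$ begins. Each influenced slot then moves this expectation toward $y^*$ by at most $1/M$, which proves the bound on $J(\mathcal S_L)$.

In an influenced slot, $X_1(t+1)\ge X_1(t)+(\rho/2-3X_1(t))/M$. After at least $\varepsilon M$ consecutive influenced slots,
$$X_1\ge\frac\rho6(1-e^{-3\varepsilon})\ge\beta.$$
Once influence stops, $X_1$ stays at least $\beta$, and after $s$ units it is at least $1-\delta-e^{-s}$. For large $C$, Proposition 1(i) gives $J(\mathcal S_F)\ge1-\varepsilon$.

**(ii)** Keep $X_1$, and add variables $X_2,\dots,X_n$, where $n=\lceil4/\varepsilon\rceil$. Each has target $\min\{f(X_1),\chi(X_2)\}$. Start $X_2$ at $1$ and the others at $0$.

After the short initial campaign, $X_1\ge\beta$ and $X_2\ge1-2\lceil\varepsilon M\rceil/M\ge0.8$. From then on all targets equal $1$. The value is at least $1-\varepsilon$, as before.

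Suppose instead that the first unit is idle. All targets vanish during that unit, so at its end $X_2\le\delta+e^{-1}<1/2$. By (3), no schedule can then raise $X_2$ above $1/2$. The targets of $X_3,\dots,X_n$ thus vanish at all times, and these variables never exceed $1/2$. Hence $\bar X\le1/2+1/n$, and Proposition 1(ii) completes the proof. ∎

### 5.5 Proof of Theorem 3

We build a system in which the schedule writes a truth assignment and the population checks it.

**Tests.** Take a gap formula from Section 3 with $n_0$ variables. By taking disjoint copies, assume that its number of clauses is large and even. We amplify the gap with an expander, in the manner of [17].

Place on the clauses an expander of degree $d_0$, where $3/(\gamma\sqrt{d_0})\le1/4$. For each clause, form a *test* that passes when all adjacent clauses are satisfied. If the formula is satisfiable, some assignment passes all tests. Otherwise, by (2), every assignment passes at most a quarter of them.

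**The system.** Keep $\chi$ from Section 5.4. Take continuous $[0,1]$-valued functions with the following values.

| Function | Equals $0$ on | Equals $1$ on |
|---|---|---|
| $g_{\rm lo}$ | $[0.05,1]$ | $[0,0.03]$ |
| $g_{\rm hi}$ | $[0,0.06]$ | $[0.09,1]$ |
| $g_{\rm top}$ | $[0,0.12]$ | $[0.19,1]$ |

The system contains a sensor $U$ and a shift register, with $1\le j\le n_0$.

| Variable | Target |
|---|---|
| $U$ | $0$ |
| $A_0$ | $\max\{g_{\rm top}(U),\ (1-g_{\rm lo}(U))\chi(A_0)\}$ |
| $B_j$ | $g_{\rm hi}(U)\chi(A_{j-1})+(1-g_{\rm hi}(U))\chi(B_j)$ |
| $A_j$ | $g_{\rm lo}(U)\chi(B_j)+(1-g_{\rm lo}(U))\chi(A_j)$ |

Give the positive and negative literals of the $j$th formula variable the scores $\chi(A_j)$ and $\chi(1-A_j)$. For each test, add $\lceil10/\varepsilon\rceil$ *readers*. A reader's target is the minimum, over the clauses of its test, of the largest literal score in the clause. Readers form at least a fraction $1-\varepsilon/4$ of the $n$ variables. All variables start at $0$.

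The targets come from a fixed finite family, and each variable occurs in boundedly many of them. Apply Proposition 1 with $\delta=\min(0.01,\varepsilon/4)$ and $m=2n$. Put
$$s_0=\lceil\log(4/\varepsilon)\rceil,\qquad T=\lceil1/b\rceil(20n_0+s_0)\Lambda M.$$
The reduction takes polynomial time, and $nT^2\le e^{cm}$ for large formulas. By (1), $J(\mathcal S_L)\ge y^*-\varepsilon$.

**Unsatisfiable formulas.** At any time, a reader has a positive target only if the assignment $(\mathbf 1\{A_j>1/2\})_j$ passes its test. So the mean of $\phi_i(t)$ over the readers is at most $1/4+\delta\le1/2$. By (3), the mean of the readers never exceeds $1/2$, whatever the schedule. Thus $\bar X\le1/2+\varepsilon/4$, and Proposition 1(ii) gives $J^*\le y^*+\varepsilon$.

**Satisfiable formulas.** Let $u(t)$ solve (3) with $\phi=0$ and $u(0)=0$. It depends only on the schedule. Every variable $X$ of a $\delta$-orbit satisfies
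$$(X-u)(t+1)=(1-\gamma_t)(X-u)(t)+\frac{\phi(t)}{\Lambda M}.$$
The same equation holds with $1-X$ and $1-\phi$ in place of $X$ and $\phi$. In particular, $u\le U\le u+0.01$.

Say that $X$ *stores* $0$ if $X\le u+0.05$, and *stores* $1$ if $1-X\le u+0.05$. The recursion yields two rules.

1. A variable keeps its stored bit while its target equals that bit.
2. If its target equals a bit for four units, the variable then stores that bit.

We will keep $u\le0.205$, so a variable storing a bit has $\chi(X)$ equal to that bit.

The strategy consists of $n_0$ cycles of 20 units and is idle afterwards, so it respects the budget. Each cycle sends one bit. Set $\ell=0.1$ to send $0$ and $\ell=0.2$ to send $1$. In the first 12 units of the cycle, influence exactly when $u(t)<\ell$. In the last eight units, remain idle. This defines a deterministic schedule.

Since $\rho\Lambda\ge1$, the sequence $u$ rises to $\ell$ within two units. For large $M$, it then stays within $0.005$ of $\ell$ for at least ten units. After that it decreases, and it is below $0.02$ during the last five units of the cycle. Thus each cycle contains exactly one *high period*, in which $u>0.05$. Call the remaining periods *low*. In the initial low period, all $A_j$ and $B_j$ store $0$.

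In a high period $g_{\rm lo}=0$, so $A_1,\dots,A_{n_0}$ keep their bits. If $\ell=0.1$, then $A_0$ keeps the bit $0$. If $\ell=0.2$, then $A_0$ stores $1$ after four units of the plateau and keeps it until the period ends. In either case, during the next four units each $B_j$ acquires the bit of $A_{j-1}$. It keeps this bit as $g_{\rm hi}$ falls, because $\chi(A_{j-1})=\chi(B_j)$.

In the following low period $g_{\rm hi}=g_{\rm top}=0$, so the $B_j$ keep their bits. During the five units in which $g_{\rm lo}=1$, each $A_j$ acquires the bit of $B_j$, and $A_0$ acquires $0$. These bits persist until the next high period.

Each cycle therefore shifts the stored word by one place and inserts the bit sent. Send a satisfying assignment in reverse order. After $n_0$ cycles it is stored permanently, and every reader has target $1$. At least $s_0$ idle units remain, so every reader ends at or above $1-\delta-\varepsilon/4$. Hence $\bar X(T)\ge1-3\varepsilon/4$, and Proposition 1(i) gives $J^*\ge1-\varepsilon$. ∎

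## 6 Conclusions and Future Work

In the hybrid models of [1], the populations that can retain early influence despite noise are those dominated by rebels. For flip probabilities bounded away from zero, the critical probability of conforming has order $|p-q|$. Above the upper bound on this threshold, with $\mu<1$, only the last few rounds matter and timing can be approximated efficiently. Sufficiently far below it, directed networks can remember a campaign for an exponentially long time. Under the assumptions of Theorem 3, it is then NP-hard to improve appreciably on the guarantee of late influence.

Our networks are purpose-built, and their degree bounds grow as $p-q$ tends to zero. We do not know whether memory occurs in common random models of directed networks. The exact value of $\mu_c$ is also open. Finally, the results do not cover pure conformists, or pure rebels when $p=q$ or the network is undirected.

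## Appendix: Concentration of Pool Averages

Freedman's inequality [18] states the following. If martingale differences are bounded by $R$ and their conditional variances sum to at most $S$, then their sum exceeds $\varepsilon$ in modulus with probability at most $2\exp(-\varepsilon^2/(2S+2R\varepsilon/3))$.

Consider a noise term over at most $s$ rounds, with $\|F_t\|\le A$. A flip of member $v$ in one copy changes $\bar F_t$ by at most $\|F_t\|_v/m$. So each martingale difference is bounded by $2A/m$ and has conditional variance at most
$$\frac mM\sum_v\frac{\|F_t\|_v^2}{m^2}\le\frac{A^2}{mM}.$$
The noise term therefore exceeds $\varepsilon$ in modulus with probability at most
$$2\exp\Big(-\frac{\varepsilon^2m}{2A^2s+2A\varepsilon}\Big).$$
A union bound over the $O(nT^2)$ noise terms gives the estimate used in Section 5.3.
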